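\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\setlist[enumerate]{label=(\alph*)}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\DD}{\mathcal D}
\newcommand{\MM}{\mathcal M}
\newcommand{\CC}{\mathcal C}
\newcommand{\KK}{\mathcal K}
\newcommand{\LL}{\mathcal L}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\cdiff}{\partial^{\textup c}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
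\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Asymptotic regularity beyond local minimizers: multiplier rules at
critical points of Lipschitzian programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local minimizers of Lipschitzian programs are known to be asymptotically stationary,
and to be stationary if asymptotic regularity holds. We show that this is the case $r=0$
of a theorem on topologically critical points of arbitrary index $r$, which may be
degenerate and nonisolated. Without any constraint qualification, such a point solves an
asymptotic multiplier rule in which the $i$th data function contributes a convex
combination of $r_i+1$ limiting subgradients, where $\sum_ir_i\leq r$. The resulting scale
of stationarity conditions leads from Mordukhovich's subdifferential to Clarke's, and a
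matching scale of asymptotic regularity conditions yields exact multiplier rules.
For every $r\geq1$, examples show that the bound is attained and that the regularity
condition cannot be replaced by its predecessor, not even in the presence of metric
regularity. We also obtain a qualification-free mountain pass theorem.
In complementarity-constrained optimization, the index bounds the number of biactive
constraints which violate the sign conditions of M-stationarity. In affinely constrained
bilevel optimization, it bounds the number of extreme subgradients of the value function
needed in the stationarity system.
\end{abstract}

\noindent\textbf{MSC:} 49J52, 58E05, 90C30, 90C33

\section{Introduction}

Asymptotic stationarity conditions hold at local minimizers without any constraint
qualification, and they give rise to weak constraint qualifications known as asymptotic
regularity conditions, see \cite{AHM11,AMRS16} for smooth and \cite{M20} for nonsmooth
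problems. \cite{M21} developed this theory for the program
\begin{equation}\label{eq:P}\tag{P}
\min\{\varphi_0(z)\,|\,\varphi_i(z)\leq0\,(i\in I),\ \varphi_i(z)=0\,(i\in J)\},
\end{equation}
where $I:=\{1,\ldots,p\}$, $J:=\{p+1,\ldots,p+q\}$, and
$\varphi_0,\ldots,\varphi_{p+q}\colon\R^n\to\overline\R$ are Lipschitz continuous near the
point under consideration. His Theorems~3.4 and~3.10 state that a local minimizer is
asymptotically stationary in terms of the limiting subdifferential $\partial$, and that it
is stationary in terms of $\partial$ or of Clarke's subdifferential $\cdiff$ under suitable
asymptotic regularity. Later work removed Lipschitz continuity, see \cite{KM22}, added
directional information, see \cite{BM25}, and introduced qualification conditions
depending on the objective, see \cite{KFZ25}. Recent algorithmic applications can be found
in \cite{BZZ26,WTP26}. These contributions are concerned with minimizers and with limit
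points of solution methods.

Multiplier rules have a second purpose, namely to locate the points where the sublevel sets
of a program change their topology. Local minimizers are the simplest points of this kind,
and mountain passes are the next ones. For smooth and for disjunctive programs, the
corresponding theory rests on linear independence or Mangasarian--Fromovitz conditions, and
its statements about indices rest on nondegeneracy, see \cite{JJT00,JRS09,S24}. For a
Lipschitzian function without constraints, topologically critical points are stationary in
Clarke's sense, see \cite{Chang81} and \cite[Theorem~3.14]{V13}. The function $-|\cdot|$
shows that they need not be stationary in Mordukhovich's sense.

In this paper, we remove the minimality assumption from Mehlitz's theorems. A feasible
point will be called critical of index $r$ if a certain local cohomology group of degree $r$
is nontrivial. The critical points of index $0$ are exactly the local minimizers.
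Theorem~\ref{thm:asymptotic} shows that each critical point $\bar z$ of index $r$ is the
limit of points at which the Karush--Kuhn--Tucker (KKT) equation holds with vanishing error,
where
\[
\text{$\varphi_i$ contributes a convex combination of $r_i+1$ limiting subgradients and }
\sum\nolimits_ir_i\leq r.
\]
Only Lipschitz continuity is assumed. Theorem~\ref{thm:main} turns this into an exact
multiplier rule under asymptotic regularity. At a point of index $1$, for instance, at most
one of the subdifferentials has to be convexified, and two subgradients suffice for it, no
matter how many variables and constraints there are. For $r=0$, we recover Mehlitz's
theorems, and we claim no novelty in that case. For $r\geq1$, we are not aware of earlier
results of this kind under asymptotic regularity, even for smooth data, nor of the bound on
the number of subgradients, even without constraints. Asymptotic regularity is essential
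here in a way it is not for minimizers: an error bound, or even metric regularity, does not
yield multipliers at critical points of positive index, see Example~\ref{ex:cq}.

Our notion of criticality is borrowed from microlocal sheaf theory, see \cite{KS90} and,
for the version which keeps track of the degree, \cite{KMS03}. \cite{V13} used it to define
a subdifferential between $\partial$ and $\cdiff$ and observed its stability under uniform
limits. Like the proofs for minimizers, ours starts from the quadratic penalty function.
We smooth it in such a way that each kink shows up as a large negative covariance term in
the Hessian. Morse theory bounds the number of negative eigenvalues, as in the classical
index estimates for min-max points, see \cite{LS88}. This bounds the rank of the covariance
matrices, and a Shapley--Folkman argument converts rank into a number of subgradients.

Section~\ref{sec:prelim} contains the tools and the analysis of the penalty function. The
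main results, their sharpness, and their global consequences are the subject of
Section~\ref{sec:main}. Sections~\ref{sec:mpcc} and~\ref{sec:bilevel} treat
complementarity-constrained and bilevel problems, and Section~\ref{sec:end} concludes.

\section{Notation and preliminaries}\label{sec:prelim}

We write $\norm\cdot$ for the Euclidean norm and the associated matrix norm, $\mathbb I$ for
the identity matrix, and $\mathbb B_\eta(z)$ for the closed ball of radius $\eta$ around
$z$. For set-valued mappings, $\limsup$ is the Painlev\'e--Kuratowski outer limit.
Eigenvalues are counted with multiplicity, and $r$, $r_i$ are always nonnegative integers.

It is convenient to split the equations in \eqref{eq:P}. We set $\psi_0:=\varphi_0$ and
$m:=p+2q$, and let $\psi_1,\ldots,\psi_m$ be a list of the functions $\varphi_i$
($i\in I\cup J$) and $-\varphi_i$ ($i\in J$). The feasible set and its sublevel sets are
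\[
\ZZ:=\{z\,|\,\psi_i(z)\leq0\ (i=1,\ldots,m)\},\quad
\ZZ^c:=\ZZ\cap\{\psi_0\leq c\},\quad
\ZZ^{<c}:=\ZZ\cap\{\psi_0<c\}.
\]

\subsection{Variational analysis}

Let $\psi$ be Lipschitz continuous near $\bar z$. Its limiting subdifferential
$\partial\psi$ is nonempty-valued, locally bounded, and outer semicontinuous near $\bar z$,
and $\cdiff\psi(\bar z)=\conv\partial\psi(\bar z)$, see \cite{Mor06,RW98}. For an integer
$s\geq0$, we define
\[
\partial_s\psi(z):=\Bigl\{\sum\nolimits_{j=0}^s\alpha_j\xi_j\,\Big|\,
\xi_j\in\partial\psi(z),\ \alpha_j\geq0,\ \sum\nolimits_{j=0}^s\alpha_j=1\Bigr\}.
\]
This mapping inherits local boundedness and outer semicontinuity. We have
$\partial_0=\partial$, and $\partial_s=\cdiff$ for $s\geq n$. For $\lambda\in\R^m_+$, let
\[
\DD_r(z,\lambda):=\Bigl\{\xi_0+\sum\nolimits_{i=1}^m\lambda_i\xi_i\,\Big|\,
\xi_i\in\partial_{r_i}\psi_i(z)\ (i=0,\ldots,m),\ \sum\nolimits_{i=0}^mr_i\leq r\Bigr\}.
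\]
The following form of the Shapley--Folkman lemma will produce elements of this compact set.

\begin{lemma}\label{lem:SF}
Let $V\subset\R^n$ be a subspace with $\dim V\leq r$. For $i$ in a finite set $\mathcal I$,
let $\lambda_i\geq0$, $\bar\xi_i\in\conv S_i$, and $S_i\subset\bar\xi_i+V$. Then there are
$r_i$ with $\sum_ir_i\leq r$ and convex combinations $\xi_i$ of $r_i+1$ points of $S_i$ such
that $\sum_i\lambda_i\xi_i=\sum_i\lambda_i\bar\xi_i$.
\end{lemma}
\begin{proof}
Write $\bar\xi_i=\sum_j\alpha_{ij}\xi_{ij}$ as a finite convex combination of points of
$S_i$. With the unit vectors $\mathtt e_i\in\R^{\mathcal I}$, this gives
\[
\sum\nolimits_{i,j}\alpha_{ij}\bigl(\lambda_i(\xi_{ij}-\bar\xi_i),\mathtt e_i\bigr)
=\Bigl(0,\sum\nolimits_i\mathtt e_i\Bigr)\quad\text{in }V\times\R^{\mathcal I}.
\]
By Carath\'eodory's theorem for cones, the same equation holds with nonnegative
coefficients $\alpha'_{ij}$ of which at most $r+|\mathcal I|$ are positive. For each $i$,
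they sum to one. Let $r_i+1$ be the number of positive ones, and set
$\xi_i:=\sum_j\alpha'_{ij}\xi_{ij}$.
\end{proof}

\subsection{Tools from topology}

For $B\subset A\subset\R^n$, we denote by $H^j(A,B)$ the \v Cech (equivalently,
Alexander--Spanier or sheaf) cohomology with coefficients in a fixed field, and by
$\widetilde H^j$ the reduced groups. This theory is homotopy invariant, satisfies excision,
has exact sequences for pairs and triples, and agrees with singular cohomology for pairs of
compact manifolds with boundary. The group $H^0(A,B)$ consists of the locally constant
functions on $A$ which vanish on $B$. We refer to \cite[Chapter~6]{Sp66}. Two limit
properties are needed.
\begin{enumerate}[label=(T\arabic*)]
\item\label{T1} If compact pairs $(A_k,B_k)$ decrease and have the intersection $(A,B)$,
then $H^j(A,B)=\varinjlim H^j(A_k,B_k)$, see \cite[Section~6.6]{Sp66}.
\item\label{T2} Let $(\Omega_k,\Omega_k')$ be increasing pairs of relatively open subsets of
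a compact set, with union $(\Omega,\Omega')$. If the restrictions
$H^j(\Omega_{k+1},\Omega'_{k+1})\to H^j(\Omega_k,\Omega'_k)$ are zero for all $k$ and all
$j\leq r$, then $H^j(\Omega,\Omega')=0$ for all $j\leq r$. This is a special case of the
Mittag-Leffler criterion, see \cite[Proposition~2.7.1]{KS90}.
\end{enumerate}
We also use a standard consequence of Morse theory.

\begin{lemma}\label{lem:Morse}
Let $F\in C^\infty(\R^n)$ be coercive, and let $a<b$ be regular values of $F$. Assume that
$\nabla^2F(z)$ has at least $r+1$ negative eigenvalues whenever $\nabla F(z)=0$ and
$a\leq F(z)\leq b$. Then $H^j(\{F\leq b\},\{F\leq a\})=0$ for all $j\leq r$.
\end{lemma}
\begin{proof}
The zeros of $\nabla F$ in $F^{-1}([a,b])$ form a compact subset of $\{a<F<b\}$. Choose an
open neighborhood $O$ of this set, with closure in $\{a<F<b\}$, on which $\nabla^2F$ has at
least $r+1$ negative eigenvalues. Let $\chi\in C^\infty(\R^n)$ have compact support in
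$\{a<F<b\}$ and equal $1$ on $O$. For small $v\in\R^n$, the function
$\tilde F(z):=F(z)-\chi(z)v^\top z$ has the same sublevel sets as $F$ at the levels $a$ and
$b$, and all zeros of $\nabla\tilde F$ between these levels lie in $O$, where
$\nabla^2\tilde F=\nabla^2F$. By Sard's theorem, $v$ can be taken as a regular value of
$\nabla F$, so that these zeros are nondegenerate. By \cite[\S3]{Mi63}, $\{F\leq b\}$ arises
from $\{F\leq a\}$, up to homotopy, by attaching cells of dimension at least $r+1$.
\end{proof}

\subsection{Sublevel sets and the quadratic penalty function}\label{sec:penalty}

In this subsection, $Y\subset\R^n$ is a nonempty compact set which is the closure of its
interior, and $\psi_0,\ldots,\psi_m$ are Lipschitz continuous on $Y$ with modulus $L$. With
$\theta(t):=\tfrac12\max(0,t)^2$ and $\rho>0$, we set
\[
P_\rho(z):=\psi_0(z)+\rho\sum\nolimits_{i=1}^m\theta(\psi_i(z)),\qquad
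\lambda^\rho(z):=\bigl(\rho\max(0,\psi_i(z))\bigr)_{i=1}^m.
\]
Given a compact set $K\subset\intr Y$ and numbers $\ell\geq0$ and $\beta\in\R$, we study the
consequences of the condition
\begin{equation}\label{eq:A}
\forall z\in K\colon\quad P_\rho(z)\leq\beta\quad\Longrightarrow\quad
\dist\bigl(0,\DD_r(z,\lambda^\rho(z))\bigr)>\ell.
\end{equation}

We begin by smoothing the data. For $\mu,\tau>0$, $y\in Y$, and $z\in\R^n$, let
\begin{gather*}
q_i^\mu(y,z):=\psi_i(y)+\frac{\norm{z-y}^2}{2\mu},\qquad
e_i^\mu(z):=\min_{y\in Y}q_i^\mu(y,z),\\
\psi_i^{\mu,\tau}(z):=-\tau\log\Bigl(\frac1{|Y|}\int_Y
\exp\bigl(-q_i^\mu(y,z)/\tau\bigr)\,\mathrm dy\Bigr),
\end{gather*}
where $|Y|$ is the Lebesgue measure of $Y$. Thus, $e_i^\mu$ is a Moreau envelope and
$\psi_i^{\mu,\tau}\in C^\infty(\R^n)$ is its Cole--Hopf smoothing, which is also known as
local entropy, see \cite{COOSC18}. Lipschitz continuity gives
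\begin{equation}\label{eq:prox}
\psi_i(z)-\tfrac12L^2\mu\leq e_i^\mu(z)\leq\psi_i(z),\qquad\norm{y-z}\leq2L\mu
\end{equation}
for each $z\in Y$ and each minimizer $y$ of $q_i^\mu(\cdot,z)$ on $Y$.

Let $\pi_i^{\mu,\tau,z}$ be the probability measure on $Y$ with density proportional to
$\exp(-q_i^\mu(\cdot,z)/\tau)$. If $\bar\xi_i$ and $\Sigma_i$ are the mean and the
covariance matrix of $y\mapsto(z-y)/\mu$ under this measure, differentiation under the
integral yields
\begin{equation}\label{eq:derivatives}
\nabla\psi_i^{\mu,\tau}(z)=\bar\xi_i,\qquad
\nabla^2\psi_i^{\mu,\tau}(z)=\mu^{-1}\mathbb I-\tau^{-1}\Sigma_i.
\end{equation}
For fixed $\mu$, we have the following two facts.
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} We have $\psi_i^{\mu,\tau}\geq e_i^\mu$ on $\R^n$, and
$\psi_i^{\mu,\tau}\to e_i^\mu$ uniformly on $Y$ as $\tau\downarrow0$.
\item\label{S2} If $\tau_k\downarrow0$ and $z^k\to z$ in $Y$, then each weak limit of
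$\pi_i^{\mu,\tau_k,z^k}$ is supported on the minimizers of $q_i^\mu(\cdot,z)$.
\end{enumerate}
The inequality in \ref{S1} is obvious. For the rest, fix $\eta>0$. Nonempty relatively open
subsets of $Y$ have positive measure, and $q_i^\mu$ is uniformly continuous on $Y\times Y$.
By compactness, there is $\kappa>0$ such that
$\{y\in Y\,|\,q_i^\mu(y,z)\leq e_i^\mu(z)+\eta\}$ has measure at least $\kappa|Y|$ for all
$z\in Y$. Hence, $\psi_i^{\mu,\tau}\leq e_i^\mu+\eta-\tau\log\kappa$ on $Y$, and
$\pi_i^{\mu,\tau,z}$ gives mass at most $\kappa^{-1}\exp(-\eta/\tau)$ to
$\{q_i^\mu(\cdot,z)\geq e_i^\mu(z)+2\eta\}$. Both facts follow.

Finally, let $\theta_\tau$ be the convolution of $\theta$ with a $C^\infty$ probability
density supported in $[0,\tau]$. Then $\theta(t-\tau)\leq\theta_\tau(t)\leq\theta(t)$,
$\theta_\tau'\geq0$, $|\theta_\tau'-\theta'|\leq\tau$, and $0\leq\theta''_\tau\leq1$. The
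smoothed penalty function is
\[
P_\rho^{\mu,\tau}:=\psi_0^{\mu,\tau}
+\rho\sum\nolimits_{i=1}^m\theta_\tau\circ\psi_i^{\mu,\tau}.
\]
The next lemma translates the first-order condition \eqref{eq:A} into second-order
information on this function.

\begin{lemma}\label{lem:Hessian}
Let $\rho>0$ satisfy \eqref{eq:A}, and let $\Lambda\geq0$. Then every sufficiently small
$\mu>0$ has the following property. For all sufficiently small $\tau>0$ and all $z\in K$
with $P_\rho^{\mu,\tau}(z)\leq\beta$ and $\norm{\nabla P_\rho^{\mu,\tau}(z)}\leq\ell$, the
matrix $\nabla^2P_\rho^{\mu,\tau}(z)+\Lambda\mathbb I$ has at least $r+1$ negative
eigenvalues.
\end{lemma}
\begin{proof}
Consider some $\mu$ which lacks this property and is so small that
$\mathbb B_{2L\mu}(z)\subset\intr Y$ for all $z\in K$. Then there are $\tau_k\downarrow0$,
points $z^k\in K$, and subspaces $E_k$ of dimension $\max(n-r,0)$ such that
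$Q_k:=P_\rho^{\mu,\tau_k}$ satisfies $Q_k(z^k)\leq\beta$ and
$\norm{\nabla Q_k(z^k)}\leq\ell$, while $\nabla^2Q_k(z^k)+\Lambda\mathbb I$ is positive
semidefinite on $E_k$. Along a subsequence, $z^k\to z\in K$, orthonormal bases of $E_k$
converge to an orthonormal basis of a subspace $E$, and $\pi_i^{\mu,\tau_k,z^k}$ converges
weakly to a probability measure $\pi_i$ for each $i$. The associated means $\bar\xi_i^k$ and
covariances $\Sigma_i^k$ converge to the mean $\bar\xi_i$ and the covariance $\Sigma_i$ of
$y\mapsto(z-y)/\mu$ under $\pi_i$. We put $\lambda_0^k:=\lambda_0:=1$. For $i\geq1$,
\ref{S1} gives
\[
\lambda_i^k:=\rho\,\theta_{\tau_k}'\bigl(\psi_i^{\mu,\tau_k}(z^k)\bigr)
\ \to\ \lambda_i:=\rho\max(0,e_i^\mu(z)).
\]
By \eqref{eq:derivatives}, we have
\[
\nabla Q_k(z^k)=\sum\nolimits_{i=0}^m\lambda_i^k\bar\xi_i^k,\qquad
\nabla^2Q_k(z^k)=R_k-\tau_k^{-1}\sum\nolimits_{i=0}^m\lambda_i^k\Sigma_i^k,
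\]
where the matrices
\[
R_k:=\mu^{-1}\sum\nolimits_{i=0}^m\lambda_i^k\,\mathbb I
+\rho\sum\nolimits_{i=1}^m\theta''_{\tau_k}\bigl(\psi_i^{\mu,\tau_k}(z^k)\bigr)\,
\bar\xi_i^k(\bar\xi_i^k)^\top
\]
are bounded because $\rho$ and $\mu$ are fixed. Each unit vector $d\in E_k$ satisfies
\[
\sum\nolimits_{i=0}^m\lambda_i^k\,d^\top\Sigma_i^kd\leq\tau_k(\norm{R_k}+\Lambda).
\]
Covariance matrices are positive semidefinite. In the limit, we thus obtain
$d^\top\Sigma_id=0$ for all $d\in E$ and all $i$ with $\lambda_i>0$. For these $i$, the
compact set
\[
S_i:=\{(z-y)/\mu\,|\,y\in\supp\pi_i\}
\]
is therefore contained in $\bar\xi_i+E^\perp$. Moreover, $\bar\xi_i\in\conv S_i$ and
$\dim E^\perp\leq r$.

We apply Lemma~\ref{lem:SF} to the indices with $\lambda_i>0$. For the other indices, we
take $r_i:=0$ and any point of $S_i$. This yields $r_0,\ldots,r_m$ with sum at most $r$,
convex weights $\alpha_{i0},\ldots,\alpha_{ir_i}$, and points $y_{ij}\in\supp\pi_i$ such that
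$\xi_{ij}:=(z-y_{ij})/\mu$ satisfy
\begin{equation}\label{eq:fixed_mu}
\Bigl\Vert\sum_{i=0}^m\lambda_i\sum_{j=0}^{r_i}\alpha_{ij}\xi_{ij}\Bigr\Vert\leq\ell,
\qquad
e_0^\mu(z)+\rho\sum_{i=1}^m\theta(e_i^\mu(z))\leq\beta.
\end{equation}
Here, the second inequality is the limit of $Q_k(z^k)\leq\beta$. By \ref{S2} and
\eqref{eq:prox}, $y_{ij}$ minimizes $q_i^\mu(\cdot,z)$ and belongs to
$\mathbb B_{2L\mu}(z)\subset\intr Y$. Hence, $\norm{\xi_{ij}}\leq2L$, and Fermat's rule gives
$\xi_{ij}\in\partial\psi_i(y_{ij})$.

If the lemma were false, this construction would be possible along a sequence
$\mu\downarrow0$. On a subsequence, the $r_i$ are constant, and $z$, $\alpha_{ij}$,
$\xi_{ij}$ converge. Let $\hat z\in K$ be the limit of the points $z$. Then
$y_{ij}\to\hat z$, so the limit of $\xi_{ij}$ lies in $\partial\psi_i(\hat z)$. By
\eqref{eq:prox}, we have $e_i^\mu(z)\to\psi_i(\hat z)$ and
$(\lambda_1,\ldots,\lambda_m)\to\lambda^\rho(\hat z)$. Now \eqref{eq:fixed_mu} shows that
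$\hat z$ violates \eqref{eq:A}.
\end{proof}

We can now show that, under \eqref{eq:A}, raising the level by a flat bump function creates
no relative cohomology up to degree $r$.

\begin{proposition}\label{prop:vanishing}
Let $w\in C^\infty(\R^n)$ be nonnegative with compact support $K\subset\intr Y$. Let
$\ell\geq\max\norm{\nabla w}$, $c\in\R$, and $\beta>c+\max w$. Assume that \eqref{eq:A} holds
along some sequence $\rho_k\to\infty$. Then the sets
\[
A:=\{z\in\ZZ\cap Y\,|\,\psi_0(z)\leq c+w(z)\},\qquad
B:=\{z\in\ZZ\cap Y\,|\,\psi_0(z)\leq c\}
\]
satisfy $H^j(A,B)=0$ for all $j\leq r$.
\end{proposition}
\begin{proof}
Set $\Lambda:=\max\norm{\nabla^2w}$, and consider only those $k$ with
$c+\max w+4/k\leq\beta$. We first choose $\mu_k\in(0,1/k)$ and then $\tau_k\in(0,1/k)$ such
that $Q_k:=P_{\rho_k}^{\mu_k,\tau_k}$ satisfies the conclusion of Lemma~\ref{lem:Hessian} and
\begin{equation}\label{eq:upper}
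Q_k\leq\psi_0+1/k\quad\text{on }\ZZ\cap Y.
\end{equation}
The latter is possible by \ref{S1} and \eqref{eq:prox}. The function $Q_k$ is coercive since
\begin{equation}\label{eq:lower}
Q_k(z)\geq e_0^{\mu_k}(z)\geq\min\nolimits_Y\psi_0+\dist(z,Y)^2/(2\mu_k).
\end{equation}
Its regular values thus form an open set, which is dense by Sard's theorem. Choose
$c_k\in(c+2/k,c+3/k)$ and $\delta_k\in(0,1/k)$ such that $[c_k,c_k+\delta_k]$ consists of
regular values of $Q_k$, and define the coercive $C^\infty$ function
\[
F_k:=\frac{Q_k-c_k}{w+\delta_k}.
\]

Let $\nabla F_k(z)=0$ and $t:=F_k(z)\in[0,1]$. Differentiating $Q_k-c_k=(w+\delta_k)F_k$
twice, we find
\[
\nabla Q_k(z)=t\nabla w(z),\qquad
(w(z)+\delta_k)\nabla^2F_k(z)=\nabla^2Q_k(z)-t\nabla^2w(z).
\]
If $t=0$ or $z\notin K$, then $\nabla Q_k(z)=0$ and $Q_k(z)\in[c_k,c_k+\delta_k]$, which has
been excluded. Thus, $0$ is a regular value of $F_k$, and $z\in K$. As $Q_k(z)\leq\beta$ and
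$\norm{\nabla Q_k(z)}\leq\ell$, the matrix $\nabla^2Q_k(z)+\Lambda\mathbb I$ has at least
$r+1$ negative eigenvalues. It dominates $\nabla^2Q_k(z)-t\nabla^2w(z)$, so $\nabla^2F_k(z)$
has at least $r+1$ negative eigenvalues, too. Pick a regular value $t_k\in(0,1)$ of $F_k$
with $(1-t_k)\max w<1/k$. By Lemma~\ref{lem:Morse}, the compact sets
\[
A_k:=\{F_k\leq t_k\}=\{Q_k\leq c_k+t_k(w+\delta_k)\},\qquad
B_k:=\{F_k\leq0\}=\{Q_k\leq c_k\}
\]
satisfy $H^j(A_k,B_k)=0$ for all $j\leq r$.

It remains to pass to the limit. By \eqref{eq:upper}, we have
$Q_k\leq c+w+1/k<c_k+t_kw$ on $A$ and $Q_k<c_k$ on $B$. Hence, $A\subset\intr A_k$ and
$B\subset\intr B_k$. Conversely, let $z^k\in A_k$ for infinitely many $k$. By
\eqref{eq:lower}, a subsequence converges to some $z\in Y$, and along it,
\[
\liminf_{k\to\infty}\psi_i^{\mu_k,\tau_k}(z^k)\geq
\liminf_{k\to\infty}e_i^{\mu_k}(z^k)\geq\psi_i(z)\qquad(i=0,\ldots,m).
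\]
Indeed, for each $\eta>0$, the function $q_i^{\mu_k}(\cdot,z^k)$ is at least
$\psi_i(z)-L\eta$ on $Y\cap\mathbb B_\eta(z)$ and tends to $\infty$ uniformly on the rest of
$Y$. If $\psi_i(z)>0$ for some $i\geq1$, then $\rho_k\to\infty$ forces $Q_k(z^k)\to\infty$,
which is impossible. Thus, $z\in\ZZ$ and $\psi_0(z)\leq\liminf Q_k(z^k)\leq c+w(z)$, i.e.,
$z\in A$. In the same way, $z^k\in B_k$ leads to $z\in B$.

Consequently, each open set containing $A$ contains $A_k$ for all large $k$, and likewise
for $B$. Applying this to $\intr A_k$ and $\intr B_k$, we select a decreasing subsequence of
the pairs $(A_k,B_k)$. Its intersection is $(A,B)$, and \ref{T1} yields the assertion.
\end{proof}

\section{Asymptotic stationarity and regularity at critical points}\label{sec:main}

Whenever a point $\bar z\in\ZZ$ is fixed below, the data of \eqref{eq:P} are assumed to be
Lipschitz continuous near it. We first specify the points to which our multiplier rules
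apply. The group in the next definition is the local cohomology used to define the
microsupport, see \cite[Section~5.1]{KS90} and \cite[Definition~3.6]{V13}.

\begin{definition}\label{def:critical}
Let $\bar z\in\ZZ$ and $\bar c:=\varphi_0(\bar z)$. We call $\bar z$ a \emph{critical point
of index $r$} of \eqref{eq:P} if
\[
\CC^r(\bar z):=\varinjlim_UH^r(\ZZ\cap U,\ZZ^{<\bar c}\cap U)\neq0,
\]
where $U$ runs through the open neighborhoods of $\bar z$.
\end{definition}

This notion depends only on $\ZZ$ and on the values of $\varphi_0$ on $\ZZ$. A degenerate
point may be critical of several indices. At a nondegenerate stationary point of a smooth
unconstrained problem, the only index is the Morse index. If $\ZZ\cap U$ is contractible for
a basis of neighborhoods and $r\geq1$, then
$\CC^r(\bar z)=\varinjlim\widetilde H^{r-1}(\ZZ^{<\bar c}\cap U)$. Index $1$ thus
describes passes, at which different parts of the strict sublevel set meet.

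\begin{lemma}\label{lem:zero}
A point $\bar z\in\ZZ$ is critical of index $0$ if and only if it is a local minimizer of
\eqref{eq:P}.
\end{lemma}
\begin{proof}
The elements of $\CC^0(\bar z)$ are the germs at $\bar z$ of locally constant functions on
$\ZZ$ which vanish on $\ZZ^{<\bar c}$. A nonzero germ of this kind exists exactly if some
neighborhood of $\bar z$ misses $\ZZ^{<\bar c}$.
\end{proof}

We call $\lambda\in\R^m_+$ \emph{admissible} at $\bar z\in\ZZ$ if
$\lambda_i\psi_i(\bar z)=0$ for all $i$ and if, for each equation in \eqref{eq:P}, at most
one of its two multipliers is positive. These vectors form a closed cone.

\begin{definition}\label{def:stationary}
Let $\bar z\in\ZZ$.
\begin{enumerate}
\item We call $\bar z$ \emph{$\partial_r$-stationary} if $0\in\DD_r(\bar z,\lambda)$ for some
admissible $\lambda$.
\item We call $\bar z$ \emph{A$\partial_r$-stationary} if there are sequences
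$z^k\to\bar z$, $\varepsilon^k\to0$, and $\{\lambda^k\}_{k\in\N}\subset\R^m_+$ such that
$\varepsilon^k\in\DD_r(z^k,\lambda^k)$, and $\lambda_i^k=0$ whenever $\psi_i(z^k)\leq0$.
\end{enumerate}
\end{definition}

In (b), $\lambda^k$ is admissible at $\bar z$ for large $k$. Hence, $\partial_0$-stationarity
is the $\partial$-stationarity of \cite[Definition~3.1]{M21}, and A$\partial_0$-stationarity
implies the A$\partial$-stationarity of \cite[Definition~3.2]{M21}. For $r\geq n$,
Lemma~\ref{lem:SF} shows that $\DD_r$ is the corresponding sum of Clarke subdifferentials.
A diagonal argument shows that feasible limits of A$\partial_r$-stationary points are
A$\partial_r$-stationary. The restriction of the multipliers to violated constraints goes
back to the enhanced Fritz John conditions, see \cite{BO02} and \cite{AFSS19}. The
complementarity property in our first theorem is the one of \cite{AMS10}.

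\begin{theorem}\label{thm:asymptotic}
Each critical point $\bar z$ of index $r$ of \eqref{eq:P} is A$\partial_r$-stationary. More
precisely, for every sequence of positive numbers $\rho_k\to\infty$, there are
$z^k\to\bar z$ and $\varepsilon^k\to0$ such that $\lambda^k:=\lambda^{\rho_k}(z^k)$ satisfies
\[
\varepsilon^k\in\DD_r(z^k,\lambda^k)\quad(k\in\N),\qquad
\sum\nolimits_{i=1}^m\lambda_i^k\psi_i(z^k)\to0.
\]
\end{theorem}
\begin{proof}
Let $\bar c:=\psi_0(\bar z)$, and let the data be Lipschitz continuous on
$Y:=\mathbb B_R(\bar z)$. We claim that, for each $\eta\in(0,R)$ and all sufficiently large
$\rho$, some $z\in\mathbb B_\eta(\bar z)$ satisfies
\begin{equation}\label{eq:claim}
P_\rho(z)\leq\bar c+\eta,\qquad\dist\bigl(0,\DD_r(z,\lambda^\rho(z))\bigr)\leq\eta.
\end{equation}
Suppose that this fails for some $\eta$. Let $U\subset\mathbb B_\eta(\bar z)$ be any open
neighborhood of $\bar z$. Choose a nonnegative $w\in C^\infty(\R^n)$ with compact support in
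$U$ such that $w(\bar z)>0$, $\max w<\eta$, and $\max\norm{\nabla w}\leq\eta$. Then
Proposition~\ref{prop:vanishing} applies with $\ell:=\eta$, $\beta:=\bar c+\eta$, and every
$c\leq\bar c$. Consider the relatively open subsets
\[
\Omega_k:=\{z\in\ZZ\cap Y\,|\,\psi_0(z)<\bar c-\tfrac1k+w(z)\},\qquad
\Omega'_k:=\{z\in\ZZ\cap Y\,|\,\psi_0(z)<\bar c-\tfrac1k\}
\]
of $\ZZ\cap Y$. The inclusion of $(\Omega_k,\Omega_k')$ in $(\Omega_{k+1},\Omega_{k+1}')$
factors through the pair $(A,B)$ of Proposition~\ref{prop:vanishing} with $c:=\bar c-1/k$.
It therefore induces the zero map in all degrees $j\leq r$. By \ref{T2}, we have
$H^r(\Omega,\Omega')=0$ for
\[
\Omega:=\{z\in\ZZ\cap Y\,|\,\psi_0(z)<\bar c+w(z)\},\qquad\Omega':=\ZZ^{<\bar c}\cap Y.
\]
The set $\Omega\setminus U$ is closed in $\Omega$ and lies in the relatively open set
$\Omega'$, so it can be excised. With the open neighborhood
$U':=\{z\in U\,|\,\psi_0(z)<\bar c+w(z)\}$ of $\bar z$, this gives
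\[
H^r(\ZZ\cap U',\ZZ^{<\bar c}\cap U')=H^r(\Omega\cap U,\Omega'\cap U)=0.
\]
Since $U$ was arbitrarily small, $\CC^r(\bar z)=0$. This contradiction proves the claim.

Now let $\eta_k\downarrow0$ so slowly that, for all large $k$, \eqref{eq:claim} with
$(\eta,\rho):=(\eta_k,\rho_k)$ has a solution $z^k\in\mathbb B_{\eta_k}(\bar z)$. For the
remaining $k$, set $z^k:=\bar z$. Let $\varepsilon^k$ be an element of least norm in
$\DD_r(z^k,\lambda^k)$. Then $\varepsilon^k\to0$, and for large $k$,
\[
0\leq\sum\nolimits_{i=1}^m\lambda_i^k\psi_i(z^k)
=2\bigl(P_{\rho_k}(z^k)-\psi_0(z^k)\bigr)
\leq2\bigl(\bar c+\eta_k-\psi_0(z^k)\bigr)\to0.\qedhere
\]
\end{proof}

In order to obtain exact multiplier rules, we fix $\bar z\in\ZZ$ and define, for integers
$s\geq0$ and $z$ near $\bar z$,
\[
\MM_s(z):=\Bigl\{\sum\nolimits_{i=1}^m\lambda_i\xi_i\,\Big|\,
\lambda\text{ admissible at }\bar z,\ \xi_i\in\partial_{r_i}\psi_i(z),\
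\sum\nolimits_{i=1}^mr_i\leq s\Bigr\}.
\]
Let $\MM_s^+(z)$ be the subset obtained by requiring $\lambda_i=0$ whenever
$\psi_i(z)\leq0$. In view of Lemma~\ref{lem:SF}, we have $\MM_s\subset\MM_n$ for all $s$, and
$\MM_0$ and $\MM_n$ are the mappings $\overline\MM$ and $\overline\MM{}^{\textup c}$ of
\cite{M21}. There, outer semicontinuity of $\MM_0$ and of $\MM_n$ at $\bar z$ is called
A$\partial$- and A$\cdiff$-regularity, respectively, and wA$\partial$-regularity means
$\limsup_{z\to\bar z}\MM_0(z)\subset\MM_n(\bar z)$.

\begin{definition}\label{def:regular}
Let $\bar z\in\ZZ$.
\begin{enumerate}
\item We call $\bar z$ \emph{A$\partial_r$-regular} if
$\limsup_{z\to\bar z}\MM_s^+(z)\subset\MM_s(\bar z)$ for $s=0,\ldots,r$.
\item We call $\bar z$ \emph{wA$\partial_r$-regular} if
$\limsup_{z\to\bar z}\MM_r^+(z)\subset\MM_n(\bar z)$.
\end{enumerate}
\end{definition}

The definitions give the following implications between the regularity conditions, the last
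two for every $r$:
\[
\text{A}\partial\Rightarrow\text{A}\partial_0,\qquad
\text{wA}\partial\Rightarrow\text{wA}\partial_0,\qquad
\text{A}\partial_r\Rightarrow\text{wA}\partial_r,\qquad
\text{A}\cdiff\Rightarrow\text{wA}\partial_r.
\]

\begin{theorem}\label{thm:main}
Let $\bar z$ be a critical point of index $r$ of \eqref{eq:P} or, more generally, an
A$\partial_r$-stationary point.
\begin{enumerate}
\item If $\bar z$ is wA$\partial_r$-regular, in particular if it is A$\cdiff$-regular, then
there is $\lambda\in\R^{p+q}$ such that
\[
0\in\partial_r\varphi_0(\bar z)+\sum\nolimits_{i\in I\cup J}\lambda_i\,\cdiff\varphi_i(\bar z),
\qquad\min(\lambda_i,-\varphi_i(\bar z))=0\quad(i\in I).
\]
\item If $\bar z$ is A$\partial_r$-regular, then it is $\partial_r$-stationary.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:asymptotic}, $\bar z$ is A$\partial_r$-stationary. Along a subsequence,
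we can write $\varepsilon^k=\xi^k+\zeta^k$ with $\xi^k\in\partial_s\varphi_0(z^k)$ and
$\zeta^k\in\MM^+_{r-s}(z^k)$ for a fixed $s\leq r$, and we may assume
$\xi^k\to\xi\in\partial_s\varphi_0(\bar z)$. Then
$-\xi\in\limsup_{z\to\bar z}\MM^+_{r-s}(z)$. In case (b), this gives
$-\xi\in\MM_{r-s}(\bar z)$, as required. In case (a), it gives $-\xi\in\MM_n(\bar z)$, and it
remains to use $\cdiff(-\varphi_i)=-\cdiff\varphi_i$.
\end{proof}

By Lemma~\ref{lem:zero}, the case $r=0$ of Theorems~\ref{thm:asymptotic} and~\ref{thm:main}
contains \cite[Theorems~3.4 and~3.10]{M21}. If $\partial\varphi_0(\bar z)$ is convex, then
the conclusion of (a) is, for every $r$, the same $\cdiff$-stationarity system which was
obtained there for minimizers. For continuously differentiable data, we find that the cone
continuity property of \cite{AMRS16}, i.e., outer semicontinuity of $\MM_0$ at $\bar z$,
makes a critical point $\bar z$ of any index a KKT point.

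Sufficient conditions for A$\cdiff$-regularity, including one of constant rank type, are
given in \cite[Section~3]{M21}. We add two criteria for the assumption of
Theorem~\ref{thm:main}(b).

\begin{lemma}\label{lem:sufficient}
A point $\bar z\in\ZZ$ is A$\partial_r$-regular in each of the following situations.
\begin{enumerate}
\item The functions $\psi_1,\ldots,\psi_m$ are piecewise affine near $\bar z$.
\item There is no admissible $\lambda\neq0$ such that $\sum_{i=1}^m\lambda_i\xi_i=0$ for some
$\xi_i\in\partial_{r_i}\psi_i(\bar z)$ with $\sum_{i=1}^mr_i\leq r$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Near $0$, the function $\psi_i(\bar z+\cdot)-\psi_i(\bar z)$ agrees with a function which
is linear on each cone of a finite polyhedral fan. The Fr\'echet subdifferential of the
latter is constant on the relative interior of each cone, and its values are (possibly
empty) polytopes. Thus, $\partial\psi_i(\bar z)$ is the union of these polytopes and contains
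$\partial\psi_i(z)$ for all $z$ near $\bar z$. This gives $\MM_s^+(z)\subset\MM_s(\bar z)$
for these $z$. Furthermore, $\partial_{r_i}\psi_i(\bar z)$ is the union of the convex hulls
of at most $r_i+1$ of the polytopes. Hence, $\MM_s(\bar z)$ is a finite union of finitely
generated cones and therefore closed.

(b) Let $s\leq r$, $z^k\to\bar z$, and let $\sum_i\lambda_i^k\xi_i^k\in\MM_s^+(z^k)$
converge. Along a subsequence, the numbers $r_i$ are fixed and
$\xi_i^k\to\xi_i\in\partial_{r_i}\psi_i(\bar z)$. If $\{\lambda^k\}_{k\in\N}$ were unbounded,
division by $\norm{\lambda^k}$ would produce an admissible $\lambda\neq0$ with
$\sum_i\lambda_i\xi_i=0$. So the multipliers are bounded, and the limit lies in
$\MM_s(\bar z)$.
\end{proof}

For $r=0$, condition (b) is the nonsmooth Mangasarian--Fromovitz condition
$\partial$-NMFCQ. It implies metric regularity of the constraint system and, thus, a local
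error bound, see \cite[Theorem~9.43]{RW98}.

We turn to sharpness. For $s\geq1$, let $a_1,\ldots,a_s$ be the unit vectors of $\R^s$, let
$a_0:=-(a_1+\cdots+a_s)$, and put $\gamma_s(y):=\max_ja_j^\top y$. Then $\gamma_s(y)>0$ for
$y\neq0$, and $\partial(-\gamma_s)(0)=\{-a_0,\ldots,-a_s\}$. Any $s$ of these vectors are
linearly independent, so
\begin{equation}\label{eq:gamma}
0\in\partial_{s'}(-\gamma_s)(0)\quad\Longleftrightarrow\quad s'\geq s.
\end{equation}
We also put $\gamma_0:=0$ on $\R^0$. The first example shows that the bound
$\sum_ir_i\leq r$ is attained, with any prescribed distribution among the data functions.

\begin{example}\label{ex:budget}
Let $r=r_0+\cdots+r_p\geq1$. With variables $y_i\in\R^{r_i}$ and $t_i\in\R$, consider
\[
\min\{t_1+\cdots+t_p-\gamma_{r_0}(y_0)\,|\,-\gamma_{r_i}(y_i)-t_i\leq0\ (i=1,\ldots,p)\}
\]
at the origin, where Lemma~\ref{lem:sufficient}(a) applies. For each open ball $U$ centered
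at the origin, $\ZZ\cap U$ is star-shaped, and the inclusion of $\ZZ^{<0}\cap U$ in the cone
$\ZZ^{<0}$ is a homotopy equivalence. Lowering each $t_i$ to $-\gamma_{r_i}(y_i)$ deforms
$\ZZ^{<0}$ onto a copy of $\R^r\setminus\{0\}$. Thus,
$\CC^r(0)\cong\widetilde H^{r-1}(\R^r\setminus\{0\})\neq0$. In any stationarity system, the
$t$-components force $\lambda_1=\cdots=\lambda_p=1$. By \eqref{eq:gamma}, the
$y_i$-component then requires $r_i+1$ limiting subgradients of $\varphi_i$ for each
$i=0,\ldots,p$. In particular, the origin is not $\partial_{r-1}$-stationary.
\end{example}

The second example shows that the regularity assumption has to grow with the index.

\begin{example}\label{ex:cq}
Let $r\geq1$, and consider
\[
\min\{x\,|\,\varphi_1(x,y):=x^2-\gamma_r(y)\leq0\},\qquad(x,y)\in\R\times\R^r,
\]
at the origin. We have $\partial\varphi_1(0)=\{(0,-a_0),\ldots,(0,-a_r)\}$. By
\eqref{eq:gamma} and Lemma~\ref{lem:sufficient}(b), the origin is A$\partial_{r-1}$-regular.
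Moreover, $\partial$-NMFCQ holds, and so do metric regularity and A$\partial$-regularity.

For $\delta\in(0,1)$, let $U:=\{(x,y)\,|\,|x|<\delta,\,\gamma_r(y)<\delta\}$. The set
$\ZZ\cap U$ is star-shaped. Writing $y=tu$ with $\gamma_r(u)=1$, we identify
$\ZZ^{<0}\cap U$ with the product of the convex set
$\{(x,t)\,|\,-\delta<x<0,\,x^2\leq t<\delta\}$ and the topological $(r-1)$-sphere
$\{\gamma_r=1\}$. This identification is compatible with decreasing $\delta$, so the origin
is critical of index $r$. However, all elements of $\cdiff\varphi_1(0)$ have first
component $0$. Hence, no multiplier exists, even in Clarke's sense.
\end{example}

We close the section with a global counterpart of Theorem~\ref{thm:asymptotic}. It yields
stationary points without any local information about them.

\begin{theorem}\label{thm:global}
Let $a<b$, let $\ZZ^b$ be compact, and let the data of \eqref{eq:P} be locally Lipschitz
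continuous on an open set containing $\ZZ^b$. If $H^r(\ZZ^b,\ZZ^a)\neq0$, then there is an
A$\partial_r$-stationary point $\bar z$ with $a\leq\varphi_0(\bar z)\leq b$.
\end{theorem}
\begin{proof}
The compact set $T:=\{z\in\ZZ\,|\,a\leq\psi_0(z)\leq b\}$ is nonempty since
$\ZZ^a\neq\ZZ^b$. Suppose that it contains no A$\partial_r$-stationary point. Then there are
$\ell>0$ and an open set $W\supset T$ such that $\dist(0,\DD_r(z,\lambda^\rho(z)))>\ell$ for
all $z\in W$ and all $\rho>0$. Otherwise, compactness would provide sequences as in
Definition~\ref{def:stationary}(b) with a limit in $T$.

Let $Y$ be a finite union of closed balls on which the data are Lipschitz continuous and
whose interior contains $\ZZ^b$. Choose a $C^\infty$ function $\chi\colon\R^n\to[0,1]$ which
has compact support in $W\cap\intr Y$ and equals $1$ on $T$. Let $h:=(b-a)/N$, where $N\in\N$
is so large that $h\max\norm{\nabla\chi}\leq\ell$. For $w:=h\chi$ and $c\in[a,b-h]$, the pair
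$(A,B)$ of Proposition~\ref{prop:vanishing} is $(\ZZ^{c+h},\ZZ^c)$. Thus,
$H^r(\ZZ^{c+h},\ZZ^c)=0$ for $c=a,a+h,\ldots,b-h$. The exact sequences of the triples
$(\ZZ^{c+h},\ZZ^c,\ZZ^a)$ now give $H^r(\ZZ^b,\ZZ^a)=0$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:pass}
Let $\ZZ$ be compact and connected, and let the data be locally Lipschitz continuous around
$\ZZ$. Let $u$ be a strict local minimizer of \eqref{eq:P}, and let $v\in\ZZ\setminus\{u\}$
satisfy $\varphi_0(v)\leq\varphi_0(u)$. Then
\[
c:=\inf\{t\in\R\,|\,u\text{ and }v\text{ lie in one connected component of }\ZZ^t\}
\]
exceeds $\varphi_0(u)$ and is the objective value of an A$\partial_1$-stationary point.
\end{corollary}
\begin{proof}
The number $c$ is finite because $\ZZ$ is compact and connected. Take a small sphere around
$u$ which separates $u$ from $v$. For some $\eta>0$, it misses $\ZZ^{\varphi_0(u)+\eta}$,
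which shows $c>\varphi_0(u)$. Let $\varphi_0(u)<a<c<b$. Components and quasicomponents of
the compact set $\ZZ^a$ coincide, so some locally constant function on $\ZZ^a$ takes
different values at $u$ and $v$. It has no locally constant extension to $\ZZ^b$. Exactness
of $H^0(\ZZ^b)\to H^0(\ZZ^a)\to H^1(\ZZ^b,\ZZ^a)$ gives $H^1(\ZZ^b,\ZZ^a)\neq0$. We apply
Theorem~\ref{thm:global}, let $a\uparrow c$ and $b\downarrow c$, and take an accumulation
point of the resulting A$\partial_1$-stationary points.
\end{proof}

\section{Application to complementarity-constrained programs}\label{sec:mpcc}

For continuously differentiable data, consider
\begin{equation}\label{eq:MPCC}\tag{MPCC}
\min\{f(z)\,|\,g(z)\leq0,\ h(z)=0,\ 0\leq G(z)\perp H(z)\geq0\}.
\end{equation}
For $\lambda=(\lambda^g,\lambda^h,\lambda^G,\lambda^H)$, we write
\[
\LL_0(z,\lambda):=(\lambda^g)^\top g(z)+(\lambda^h)^\top h(z)
+(\lambda^G)^\top G(z)+(\lambda^H)^\top H(z).
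\]
Fix a feasible point $\bar z$, and let $\KK$ be the cone of all $\lambda$ which satisfy, for
all $i$,
\[
\min(\lambda_i^g,-g_i(\bar z))=0,\qquad
\lambda_i^GG_i(\bar z)=\lambda_i^HH_i(\bar z)=0,\qquad\lambda_i^G\lambda_i^H\geq0.
\]
Let $\KK_r$ consist of those $\lambda\in\KK$ for which at most $r$ indices $i$ satisfy
$\lambda_i^G>0$ and $\lambda_i^H>0$. Such indices are biactive, and $\KK_r$ is a closed cone.
Solvability of
\begin{equation}\label{eq:mpcc_stat}
\nabla f(\bar z)+\nabla_z\LL_0(\bar z,\lambda)=0
\end{equation}
in $\KK$ is C-stationarity, and solvability in $\KK_0$ is M-stationarity. Outer
semicontinuity of $z\mapsto\nabla_z\LL_0(z,\KK)$ at $\bar z$ is the AC-regularity of
\cite{AHSS19}, see also \cite[Section~4]{M21}.

\begin{proposition}\label{prop:mpcc}
Let $\bar z$ be a critical point of index $r$ of \eqref{eq:MPCC}.
\begin{enumerate}
\item There are $z^k\to\bar z$ and $\lambda^k\in\KK_r$ with
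$\nabla f(z^k)+\nabla_z\LL_0(z^k,\lambda^k)\to0$.
\item If $\bar z$ is AC-regular, then it is C-stationary.
\item Assume that, for each nonzero $\lambda\in\KK_r$ with
$\nabla_z\LL_0(\bar z,\lambda)=0$, the constraint gradients belonging to the nonzero entries
of $\lambda$ are linearly dependent at all points near $\bar z$. Then \eqref{eq:mpcc_stat}
has a solution in $\KK_r$.
\end{enumerate}
\end{proposition}
\begin{proof}
We write the complementarity constraints as $\phi_i:=\min(G_i,H_i)=0$ and apply
Theorem~\ref{thm:asymptotic}. If $i$ is not biactive, then $\phi_i$ coincides near $\bar z$
with the one of $G_i$, $H_i$ which vanishes at $\bar z$. If $i$ is biactive, we use
\[
\partial\phi_i(z)\subset\{\nabla G_i(z),\nabla H_i(z)\},\qquad
\partial(-\phi_i)(z)\subset\conv\{-\nabla G_i(z),-\nabla H_i(z)\},
\]
see \cite[Lemma~2.1]{M21}. At most one of $\phi_i$, $-\phi_i$ carries a positive multiplier.
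The resulting coefficients of $\nabla G_i(z^k)$ and $\nabla H_i(z^k)$ thus have a nonnegative
product, and both are positive only if at least two subgradients of $\phi_i$ are combined.
This happens for at most $r$ indices, which proves (a). Assertion (b) follows from
$\KK_r\subset\KK$.

For (c), Carath\'eodory's theorem for cones allows us to change $\lambda^k$, keeping
$\nabla_z\LL_0(z^k,\lambda^k)$ fixed, so that each entry keeps its sign or becomes zero and
the gradients at $z^k$ belonging to the nonzero entries are linearly independent. The new
vector still lies in $\KK_r$. If $\norm{\lambda^k}\to\infty$ along a subsequence, then an
accumulation point $\lambda\in\KK_r$ of $\lambda^k/\norm{\lambda^k}$ satisfies
$\nabla_z\LL_0(\bar z,\lambda)=0$, and its support is contained in that of $\lambda^k$ for
infinitely many $k$. This contradicts the assumption. Hence, $\{\lambda^k\}_{k\in\N}$ is
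bounded, and each of its accumulation points solves \eqref{eq:mpcc_stat}.
\end{proof}

The assumption in (c) is of constant positive linear dependence type. It holds under
MPCC-MFCQ and for all affine constraint systems. For a nondegenerate C-stationary point
satisfying MPCC-LICQ, \cite{JRS09} showed that the dimension of the attached cell is the sum
of a quadratic index and the number of biactive constraints violating the sign conditions of
M-stationarity. Proposition~\ref{prop:mpcc} shows that the resulting bound on this number
survives without nondegeneracy, without second derivatives, and without uniqueness of the
multipliers.

\section{Application to affinely constrained bilevel problems}\label{sec:bilevel}

Let $\vartheta(x):=\inf_y\{c^\top y\,|\,Ax+By\leq b\}$ be the value function of a parametric
linear program, and let $f$ be continuously differentiable. As in \cite[Section~5]{M21}, we
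consider the optimistic bilevel problem in its value function form
\begin{equation}\label{eq:BPP}\tag{BPP}
\min_{x,y}\{f(x,y)\,|\,Ax+By\leq b,\ c^\top y-\vartheta(x)\leq0,\ Cx+Dy\leq d\}.
\end{equation}
The Mangasarian--Fromovitz condition in Clarke's form fails for this problem, see
\cite[Proposition~3.2]{YZ95}, so critical point theories built on it are not available. Our
results apply without a constraint qualification.

\begin{proposition}\label{prop:bilevel}
Let $(\bar x,\bar y)$ be a critical point of index $r$, or an A$\partial_r$-stationary point,
of \eqref{eq:BPP} with $\bar x\in\intr\dom\vartheta$. Then there are multipliers $\lambda$,
$\nu$, a number $\sigma\geq0$, and a convex combination $\xi$ of at most $r+1$ vertices of
the polytope $\partial\vartheta(\bar x)$ such that
\begin{equation}\label{eq:bilevel}
\begin{aligned}
&0=\nabla_xf(\bar x,\bar y)+A^\top\lambda-\sigma\xi+C^\top\nu,
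&\quad&0\leq\lambda\perp b-A\bar x-B\bar y,\\
&0=\nabla_yf(\bar x,\bar y)+B^\top\lambda+\sigma c+D^\top\nu,
&&0\leq\nu\perp d-C\bar x-D\bar y.
\end{aligned}
\end{equation}
\end{proposition}
\begin{proof}
Since $\vartheta$ is convex and piecewise affine, we have
$\vartheta(x)=\vartheta(\bar x)+\max_jv_j^\top(x-\bar x)$ near $\bar x$, where the $v_j$ are
the vertices of $\partial\vartheta(\bar x)$. The rule for minimum functions, see
\cite[Proposition~1.113]{Mor06}, shows that each element of $\partial(-\vartheta)(\bar x)$ is
one of the vectors $-v_j$. The assertion follows from Lemma~\ref{lem:sufficient}(a) and
Theorem~\ref{thm:main}(b).
\end{proof}

With an arbitrary $\xi\in\partial\vartheta(\bar x)$, \eqref{eq:bilevel} is the system derived
for local minimizers in \cite[Proposition~5.2]{M21}. It thus holds at all critical points.
Suppose, for instance, that the feasible set is compact and connected and that its
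$x$-projection lies in $\intr\dom\vartheta$. By Corollary~\ref{cor:pass}, two strict local
minimizers then force a third solution of \eqref{eq:bilevel}, which has a larger objective
value and uses at most two vertices. One vertex is not enough at index $1$.

\begin{example}
Let $f(x,y):=-y$, and let the lower level problem be $\min_y\{y\,|\,x-y\leq0,\,-x-y\leq0\}$.
Then $\vartheta(x)=|x|$, the feasible set is the graph of $\vartheta$, and the origin is
critical of index $1$. System \eqref{eq:bilevel} reads $\sigma\xi=\lambda_1-\lambda_2$ and
$\sigma=1+\lambda_1+\lambda_2$ with $\lambda\geq0$. Hence, $|\xi|<1$, so $\xi$ is not a
vertex of $\partial\vartheta(0)=[-1,1]$.
\end{example}

\section{Conclusions and perspectives}\label{sec:end}

We have shown that asymptotic stationarity is necessary at every topologically critical
point of a Lipschitzian program, and that the index of the point bounds the total amount of
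convexification in the multiplier rule. The known theorems for local minimizers are the case
of index $0$. Examples~\ref{ex:budget} and~\ref{ex:cq} show that, at index $r$, neither the
conclusion nor the regularity assumption of Theorem~\ref{thm:main}(b) can be replaced by its
counterpart of order $r-1$.

We do not claim that A$\partial_r$-regularity is necessary for the multiplier rule, and
directional refinements in the spirit of \cite{BM25} may weaken it further. Our proof also
discards the bounded part of the Hessian in Lemma~\ref{lem:Hessian}. For piecewise twice
differentiable data, keeping it might lead to asymptotic second-order conditions in which
kinks and negative curvature share the index.

\end{document}
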